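# Kernel spectra in high dimensions: Sharp limits of eigenvalue decay equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liao and Suykens analyze kernel ridge regression through the principle that, for data with $8+m$ moments, the kernel matrix has the same eigenvalue decay as the data. We determine how far this principle extends when the data eigenvalues decay like $i^{-2a}$. For independent entries with tail index $q$, we find the spectra of polynomial and Gaussian kernel matrices at every polynomial scale. The principle holds for degree $p$ exactly when $q\ge 2p$, and for the Gaussian kernel exactly when $q\ge 2a-1$. Without independence, we find the worst-case decay for general kernels. Any finite number of moments then allows every non-polynomial kernel to have nearly harmonic decay. With stretched-exponential tails, the decay is inherited, partly lost or entirely lost, according to an explicit phase diagram. These results give the exact exponents of the variance and of the minimax risk.

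## 1 Introduction

Error bounds for kernel ridge regression (KRR) depend on the spectrum of the kernel matrix $K$, which is harder to access than that of the data matrix $X\in\mathbb R^{n\times d}$. Building on the linearization of kernel matrices [EK10, LR20], Liu, Liao and Suykens [LLS21] argue that $K$ and $XX^\top/d$ have the same eigenvalue decay, almost regardless of the kernel. They then derive variance curves from profiles such as the polynomial decay $ni^{-2a}$, with $a>1/2$.

Their argument assumes independent entries with $8+m$ moments and a covariance $\Sigma_d$ of bounded norm. Under these assumptions $\|XX^\top/d\|=O(1)$, whereas the profile $ni^{-2a}$ calls for $\|\Sigma_d\|\asymp d$. The equivalence is therefore used outside the range where it is proved. Later work establishes it in this regime for Gaussian data and polynomial nonlinearities [WL25, PXZ26].

We ask which assumptions on the data it really needs. Table 1 summarizes the answer for the two kernels tested in [LLS21].

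**Table 1.** The data eigenvalues decay like $i^{-2a}$. In the last two rows, the worst-case kernel eigenvalues are $j^{-\xi+o(1)}$.

| data | polynomial kernel of degree $p$ | Gaussian kernel |
|---|---|---|
| i.i.d. entries, tail index $q>4$ | equivalence iff $q\ge2p$ | equivalence iff $q\ge 2a-1$ |
| on the sphere, $q$ moments | $\xi=1+(2a-1)\min\{1,\frac q{2p}\}$ | $\xi=1$ |
| on the sphere, tails $e^{-cu^\alpha}$ | $\xi=2a$ | $\xi=2a$ if $\alpha\ge\frac2{2a+1}$, otherwise $\xi=\frac{2-\alpha}{2-2a\alpha}$ |

The main findings are as follows.

- With independent entries, the $(8+m)$-moment condition guarantees the equivalence exactly for degrees $p\le4$, and for the Gaussian kernel exactly when $a\le9/2$.
- Independence cannot be relaxed to $r$-wise independence for any fixed $r$.
- For dependent data, one explicit law per tail class is worst for all kernels at once.
- For the Gaussian kernel, polynomial data decay and finitely many moments do not allow any estimator to improve the exponent in the basic rate $n^{-1/2}$.

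Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to KRR. The appendix contains the remaining proofs.

## 2 Problem Settings and Preliminaries

Write $s=2a>1$ and $z=x/\sqrt d$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $d$ or the eigenvalue index. We write $A\lessapprox B$ if, for every $\varepsilon>0$, $A\le n^\varepsilon B$ with probability tending to one. The two-sided relation is $A\approx B$.

### 2.1 Kernels

An inner-product kernel is $k(z,z')=h(\langle z,z'\rangle)$, where
$$h(u)=\sum_{p\ge0}c_pu^p,\qquad c_p\ge0,\qquad h(1)=1,\qquad c_0<1 .$$
The polynomial kernel has $h(u)=2^{-p}(1+u)^p$. The Gaussian kernel is $e^{-|z-z'|^2}$, which on the unit sphere has $h(u)=e^{2u-2}$. More generally, on the sphere this form covers all normalized, continuous, non-constant radial kernels that are positive definite in every dimension [Sch42].

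### 2.2 Background on RKHS

Let $\Phi$ be a feature map of $k$ and $\mathcal H$ its RKHS. When it is finite, $T=\mathbb E\,\Phi(z)\otimes\Phi(z)$ has the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as the integral operator of $k$. For a set $E$ of inputs, put $T_E=\mathbb E[1_E\,\Phi\otimes\Phi]$. For $d=\infty$, the *decay exponent* is
$$\xi=\liminf_{j\to\infty}\frac{\log(1/\mu_j)}{\log j}.$$
If $k(z,z)=1$, then $\mu_j\le1/j$, so harmonic decay $\xi=1$ is the slowest possible.

For a positive trace-class operator $A$, define
$$\tau_N(A)=\sum_{j>N}\lambda_j(A)=\min_{\Pi}\operatorname{tr}[(I-\Pi)A],$$
where $\Pi$ ranges over orthogonal projections of rank at most $N$. Thus $\tau_N$ is concave, and $\lambda_{2N}(A)\le\tau_N(A)/N$.

## 3 Main Results

### 3.1 Basic results

We start with the data model of [LLS21], scaled to produce polynomial decay.

**Assumption 1** (Independent entries). Let $d\asymp n$ and $z_i=i^{-a}t_i$ for $i\le d$. The $t_i$ are i.i.d. with mean zero and unit variance. Their density is of order $|u|^{-q-1}$ for large $|u|$, where $q>4$.

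A normalized Student law with $q$ degrees of freedom is an example.

**Theorem 1** (Basic result). Under Assumption 1, fix $0<\chi<1$ and let $j=\lceil n^\chi\rceil$. Then $\lambda_j(XX^\top/d)\approx nj^{-2a}$ and $\lambda_j(K)\approx nj^{-2a}R_j$, where
$$R_j=\begin{cases}\max\big\{1,\ n^{2p/q-1}j^{-2a(p-1)},\ (n/j)^{(2p-2)/q-1}\big\}&\text{for the polynomial kernel},\\[3pt] \min\big\{j,\ (n/j)^{1/q}\big\}^{(2a-1-q)_+}&\text{for the Gaussian kernel.}\end{cases}$$
The upper bounds, and the lower bounds $nj^{-2a}$, need only $\Pr(|t_i|>u)\lesssim u^{-q}$ in place of the density condition.

**Remark.** Having $8+m$ moments for some $m>0$ allows any $q>8$. The equivalence is thus guaranteed for $p\le4$. It can fail for the leading eigenvalues when $p=5$, and at every scale $\chi$ when $p\ge6$. For the Gaussian kernel it is guaranteed when $a\le9/2$, and otherwise it can fail at every scale.

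The positive result for the Gaussian kernel depends on full independence.

**Proposition 1.** Fix $r\ge1$ and a symmetric law as in Assumption 1. There are $r$-wise independent variables $t_1,t_2,\dots$ with this law such that, for $z_i=i^{-a}t_i$, the Gaussian kernel satisfies $\tau_N(T)\gtrsim(\log N)^{-C}$. In particular, $\xi=1$.

### 3.2 Refined results

We now drop independence. The data are normalized, so that no failure can be caused by points of large norm.

**Assumption 2** (Dependent entries). Let $d\le\infty$, $|z|=1$ and $\mathbb Ez=0$. The covariance of $z$ is diagonal, and $t_i=i^az_i$ satisfies $B^{-1}\le\mathbb Et_i^2\le B$. We consider two classes of such laws, defined by bounds for all finitely supported $v$:

- $\mathcal M_q$, for $q\ge2$: $\|\langle v,t\rangle\|_{L^q}\le B|v|$.
- $\mathcal T_\alpha$, for $0<\alpha\le2$: $\|\langle v,t\rangle\|_{L^q}\le Bq^{1/\alpha}|v|$ for every $q\ge2$.

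Here $B$ is a fixed, sufficiently large constant. The class $\mathcal M_2$ constrains only the covariance, and $\mathcal T_1$ consists of sub-exponential laws.

**Theorem 2** (Finitely many moments). Let $\mu_j^*$ be the supremum of $\mu_j$ over $\mathcal M_q$. The following hold as $j\to\infty$, uniformly in $d\ge j$.

(a) If $h$ is a polynomial of degree $p$, then
$$\mu_j^*\asymp\begin{cases}j^{-1-(2a-1)q/(2p)},&q<2p,\\ (j^{-1}\log^{p-1}j)^{2a},&q\ge2p.\end{cases}$$

(b) If $h$ is not a polynomial, then $\mu_j^*=j^{-1-o(1)}$.

(c) For the Gaussian kernel,
$$\mu_j^*=j^{-1}\exp\Big(-(1+o(1))\sqrt{q(2a-1)\log j\,\log\log j}\Big).$$

A single law $\rho_q\in\mathcal M_q$, independent of $h$ and $j$, attains all the lower bounds.

Non-polynomial kernels therefore need all moments. How fast these may grow depends on the Gevrey-type index
$$g=\limsup_{p\to\infty}\frac{\log h^{(p)}(1)}{p\log p}\in[-\infty,\infty].$$

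**Theorem 3** (Phase diagram). Let $d=\infty$, and let $\xi^*$ be the infimum of $\xi$ over $\mathcal T_\alpha$. Then
$$\xi^*=\begin{cases}2a,&g+\frac2\alpha<2a+1,\\[3pt] 1+(2a-1)\dfrac{1-g}{2/\alpha-2a},&g+\frac2\alpha\ge2a+1\ \text{ and }\ g<1,\\[6pt] 1,&g+\frac2\alpha>2a+1\ \text{ and }\ g\ge1.\end{cases}$$
A single law $\rho^\alpha\in\mathcal T_\alpha$, independent of $h$, attains these values.

**Remark.** The Gaussian kernel has $g=0$, so its exponent degrades continuously once $\alpha<2/(2a+1)$. The Cauchy kernel $(1+|z-z'|^2)^{-1}$ has $g=1$, so its exponent jumps from $2a$ to $1$ as $\alpha$ falls through $1/a$. For $a<1$, the same sub-exponential data therefore give exponent $2a$ with one of these analytic kernels and exponent $1$ with the other. The theorem does not decide the boundary $g+2/\alpha=2a+1$ when $g\ge1$.

### 3.3 Related work

**Power-law data.** Wortsman and Loureiro [WL25] show that polynomial inner-product kernels inherit the exponent of Gaussian data. Rizzi et al. [RWL26] derive learning curves in that model, and Karkada et al. [KTLS25] study a Hermite approximation of the eigensystem. Paquette, Xiao and Zhu [PXZ26] obtain the rate $(j^{-1}\log^{p-1}j)^{2a}$ for polynomial random features of Gaussian data, and observe numerically that it persists for other data. That rate is not new here. Theorem 2(a) identifies $2p$ as the exact number of moments under which it persists for kernels, and gives the rate below the threshold. Murray et al. [MJBM23] use power series to relate kernel and data spectra on general datasets. To our knowledge, the sharp dependence on the tails in Theorems 1–3 is new.

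**Techniques.** The following ideas come from earlier work:

- the influence of density tails on kernel spectra in fixed dimension [Wid63];
- large eigenvalues generated by large entries of heavy-tailed matrices [ABP09];
- tensorization of power sums for Gaussian kernels [FHW10];
- hyperbolic crosses and their log-free modifications [BG04];
- comparison of weak and strong moments [LN20];
- comparison of empirical and population tail sums [SWCK05].

### 3.4 Proof framework

The upper bounds reduce to counting labels. Part (ii) below is Stechkin's classical estimate.

**Lemma 1.** Suppose $\Phi(z)=\sum_\omega\phi_\omega(z)e_\omega$, where for each $z$ the vectors $e_\omega$ with $\phi_\omega(z)\ne0$ are orthonormal. Put $\pi_\omega=\mathbb E[1_E\phi_\omega^2]$. Then:

(i) $\tau_{|S|}(T_E)\le\sum_{\omega\notin S}\pi_\omega$ for every finite set $S$ of labels;

(ii) $\tau_N(T_E)\le(\sum_\omega\pi_\omega^\theta)^{1/\theta}N^{1-1/\theta}$ for $0<\theta<1$.

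*Proof.* The squared distance from $\Phi(z)$ to $\operatorname{span}\{e_\omega:\omega\in S\}$ is at most $\sum_{\omega\notin S}\phi_\omega(z)^2$, which gives (i). For (ii), keep the $N$ largest $\pi_\omega$. Each remaining one is at most $(\sum\pi_\omega^\theta/N)^{1/\theta}$. Insert this into $\pi_\omega=\pi_\omega^{1-\theta}\pi_\omega^\theta$ and sum. ∎

For an inner-product kernel, the labels are multi-indices $\beta$, with $\phi_\beta^2=c_{|\beta|}\binom{|\beta|}{\beta}z^{2\beta}$. On the sphere, $\pi$ is the law of an *occupancy vector*. Draw $z$, draw $P$ independently with $\Pr(P=p)=c_p$, and throw $P$ balls into boxes with probabilities $z_i^2$. The $m$-th factorial moment of $P$ is $h^{(m)}(1)$.

The next lemma passes to kernel matrices after discarding atypical samples.

**Lemma 2.** If $n\Pr(z\notin E)\le N$ and $R\ge1$ is an integer, then with probability at least $1-2/R$,
$$\lambda_{(R+2)N}(K)\le Rn\,\tau_N(T_E)/N .$$

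*Proof.* The nonzero eigenvalues of $K$ are those of the sum of $\Phi\otimes\Phi$ over the sample. Points in $E$ contribute an operator $A$. Using the optimal projection for $T_E$ shows that $\mathbb E\tau_N(A)\le n\tau_N(T_E)$. The other points contribute expected rank at most $N$. Apply Markov's inequality to both quantities, and then Weyl's inequality. ∎

The lower bounds come from rare inputs on which the kernel has many comparable eigenvalues.

## 4 Discussion on Error Bounds

Take $d\asymp n$, independent $N(0,\sigma^2)$ noise with $\sigma>0$, and the schedule $\lambda=\bar cn^{-\vartheta}$ of [LLS21], with $\bar c>0$ and $0<\vartheta<1$. The variance of KRR is $\mathtt V=\sigma^2\,\mathbb E_z|(K+n\lambda I)^{-1}k(z,X)|^2$, where $k(z,X)$ lists the kernel values between $z$ and the samples.

**Proposition 2.** Consider any of the following cases:

1. the Gaussian kernel under Assumption 1, with $\xi=\min\{2a,q+1\}$;
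2. a polynomial kernel of degree $p$ under $\rho_q$, with $\xi=1+(2a-1)\min\{1,q/(2p)\}$;
3. a non-polynomial kernel under $\rho_q$, with $\xi=1$;
4. the Gaussian kernel under $\rho^\alpha$, with $\xi=\xi^*$.

Then $\mathtt V\approx n^{-1+\vartheta/\xi}$. Over the unit ball of $\mathcal H$, every estimator has worst-case expected excess risk at least $n^{-\xi/(\xi+1)-o(1)}$. KRR with $\vartheta=\xi/(\xi+1)$ attains this exponent in probability.

**Variance.** The proof of the variance bound in [LLS21] carries a factor $\|\Sigma_d\|$, which has order $d$ here. With this factor restored, their estimate for polynomial decay reads $n^{-1+\vartheta+\vartheta/(2a)}$. In the cases above it can be lowered to $n^{-1+\vartheta/\xi+o(1)}$, and no further.

**Total risk.** Their basic result has bias bound $n^{-\vartheta}$ for $\vartheta\le1/2$. Their refined result extends the range to $\vartheta\le1/(1+\eta)$, where $\eta$ is the capacity exponent of the kernel. Decay equivalence suggests $\eta=1/(2a)$, and hence the rate $n^{-2a/(2a+1)}$. No estimator achieves this rate when $\xi<2a$. In case 3 the optimal exponent is $1/2$, however large $a$ and $q$ are.

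## 5 Conclusion

Under polynomial decay, whether a kernel inherits the data spectrum depends on the tails of the data as well as their covariance. We have located the thresholds and computed the loss beyond them. Exponential data decay and the boundary case of Theorem 3 are not treated here.

## Appendix

Appendices A and B prove Theorem 1 and Proposition 1. Appendices C and D prove the upper and lower eigenvalue bounds in Theorems 2 and 3. Appendix E proves Proposition 2.

### A Proof of Theorem 1

We apply Lemma 2 with $R=\lceil\log n\rceil$ and $j\le N\le jn^{o(1)}$. This bounds an eigenvalue of index $jn^{o(1)}$. The claimed exponents are continuous in $\chi$, so applying the bound at a slightly smaller $\chi$ gives it at index $j$.

#### A.1 Upper bound for the polynomial kernel

Let $E=\{|t_i|\le(ni/j)^{1/q}\text{ for all }i\}$, so that $n\Pr(E^c)\lesssim j\log n$. Put $e(r)=(2r/q-1)_+$. Independence and integration of the tail bound give
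$$\pi_\beta\lessapprox\prod_{i:\beta_i>0}i^{-s\beta_i}(ni/j)^{e(\beta_i)} .$$

Let $H(\beta)=\prod_{i:\beta_i>0}i$, and keep $S=\{|\beta|\le p:\ H(\beta)\le j\}$. Since $\sum_{|\beta|\le p}1/H(\beta)\lesssim\log^pn$, we have
$$|S|\lessapprox j,\qquad\sum_{\beta\notin S,\ |\beta|\le p}H(\beta)^{-s}\lessapprox j^{1-s}.$$
Also $-sr+e(r)\le-s$ for all $r\ge1$.

Suppose $\beta$ has at least two nonzero entries. Then $\sum_ie(\beta_i)\le e(p-1)$. This is clear if at most one term is nonzero, and otherwise the sum is at most $2p/q-2\le e(p-1)$. The discarded labels of this kind therefore have mass $\lessapprox j^{1-s}(n/j)^{e(p-1)}$.

The other discarded labels have one nonzero entry $r\le p$, at an index $i>j$. For each $r$, their mass is $\lessapprox j^{1-sr}n^{e(r)}$.

By Lemmas 1 and 2,
$$\lambda_j(K)\lessapprox nj^{-s}(n/j)^{e(p-1)}+\max_{1\le r\le p}(n^{2/q}j^{-s})^r .$$
The maximum is attained at $r=1$ or $r=p$, which gives $nj^{-s}R_j$. The case $p=1$ also bounds $XX^\top/d$.

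#### A.2 Upper bound for the Gaussian kernel

For each center $y$, the functions
$$e_{y,\beta}(z)=(2^{|\beta|}/\beta!)^{1/2}(z-y)^\beta e^{-|z-y|^2}$$
form an orthonormal basis of $\mathcal H$ [SHS06]. Expand $\Phi(z)=k(z,\cdot)$ in the basis centered at the point $y\in\mathbb Z^d$ nearest to $z$.

The squared coefficients define a random label $(y,\beta)$. Given $z$, the $\beta_i$ are independent Poisson variables with means $2(z_i-y_i)^2\le1/2$. The pairs $(y_i,\beta_i)$ are independent, and for integers $b\ge0$ and $M\ge1$,
$$\Pr(y_i=u,\beta_i=b)\le2^{-b}\Pr(y_i=u),\qquad\Pr(|y_i|\ge M)\lesssim(i^aM)^{-q}.$$
For $b\ge1$ we also have $\Pr(y_i=0,\beta_i=b)\lesssim2^{-b}i^{-s}$.

Fix $1/s<\theta<1$ and $\kappa\ge0$ with $\kappa>1-(q+1)\theta$. By Hölder's inequality,
$$\sum_{M\le|u|<2M}\Pr(y_i=u)^\theta\lesssim M^{1-(q+1)\theta}\,i^{-s\theta}.$$
Put $W(y)=\prod_i(1+|y_i|)$. Summing over dyadic $M$ and multiplying over $i$ gives
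$$\sum_{y,\beta}W(y)^{-\kappa}\Pr(y,\beta)^\theta\le\prod_i(1+Ci^{-s\theta})\le C.\tag{1}$$

First take $\kappa=0$ and let $\theta$ decrease to $1/\min\{s,q+1\}$. Lemma 1(ii) gives, uniformly in $d$,
$$\tau_j(T)\le C_\varepsilon\, j^{1-\min\{s,q+1\}+\varepsilon}.\tag{2}$$
Hence $\lambda_j(K)\lessapprox nj^{-s}j^{(s-1-q)_+}$.

Next, for $q'<q$, we have $\mathbb EW^{q'}\le\prod_i(1+Ci^{-aq})\le C$. So $E=\{W\le U\}$, with $U=(n/j)^{1/q'}$, satisfies $n\Pr(E^c)\lesssim j$. By (1) and Lemma 1(ii),
$$\tau_j(T_E)\lesssim U^{\kappa/\theta}j^{1-1/\theta}.$$
Let $\theta\downarrow1/s$, $\kappa\downarrow(1-(q+1)/s)_+$ and $q'\uparrow q$. This gives $\lambda_j(K)\lessapprox nj^{-s}(n/j)^{(s-1-q)_+/q}$. The smaller of the two bounds is $nj^{-s}R_j$.

#### A.3 Lower bounds

**Lemma 3.** There is a constant $A$ with the following property. Let $l<d$, and select $m\ge l\log^2n$ samples using only the first coordinates. Except with conditional probability $le^{-\log^2n/(16A)}$, some subset of them satisfies both conditions below:

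- each of its points has $\sum_{i\ge2}z_i^2\le A$;
- the Gram matrix of its vectors $(z_2,\dots,z_{l+1})$ has $l$-th eigenvalue at least $m(l+1)^{-s}/4$.

*Proof.* Put $\tilde t=(t_2,\dots,t_{l+1})$ and $F=\{|\tilde t|^2\le Al,\ \sum_{i\ge2}z_i^2\le A\}$. Then $\Pr(F^c)\lesssim1/A$, and $\mathbb E\langle v,\tilde t\rangle^4\lesssim|v|^4$. For large $A$, Cauchy–Schwarz gives $\mathbb E[1_F\tilde t\tilde t^\top]\succeq I/2$.

The matrix Chernoff bound [Tro12] concerns a sum of independent positive $l\times l$ matrices of norm at most $L$, whose mean is at least $\mu I$. It states that the sum is at least $\mu I/2$, except with probability $le^{-\mu/(8L)}$. Apply it with $L=Al$ and $\mu=m/2$. ∎

We use repeatedly that deleting samples or features cannot increase an eigenvalue of a Gram matrix.

**Polynomial kernel.** Lemma 3 with all samples and $l=j$ gives $\lambda_j(K)\gtrsim\lambda_j(XX^\top/d)\gtrsim nj^{-s}$.

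For the third term of $R_j$, select the samples with $|t_1|\ge U=n^{-\varepsilon}(n/j)^{1/q}$. With probability tending to one, there are at least $cjn^{q\varepsilon}$ of them. Keep the features $z_1^{p-1}z_i$ for $2\le i\le j+1$. Lemma 3 gives $\lambda_j(K)\gtrsim U^{2p-2}j^{1-s}$, and we let $\varepsilon\downarrow0$.

The second term matters only if it exceeds one. This forces $q<2p$ and $j^s<n^{2/q}$, so $\chi<1/2$. For each $i\le j$, let $t^{(i)}$ be the sample with the largest $|t_i|$. Form the $j\times j$ matrix $G_{il}=(t^{(i)}_l)^p$.

With probability tending to one, every diagonal entry has modulus at least $n^{p/q-\varepsilon}$. For $l\ne i$, the variable $t^{(i)}_l$ has the original entry law. For $q'<q<2p$, the off-diagonal part therefore satisfies
$$\mathbb E\|G_{\rm off}\|_F^{q'/p}\le\sum_{i\ne l}\mathbb E|t_l^{(i)}|^{q'}\lesssim j^2 .$$
Thus $\|G_{\rm off}\|\lessapprox j^{2p/q}$, which is negligible because $\chi<1/2$. So $G$ has least singular value $\gtrapprox n^{p/q}$, and in particular its rows come from distinct samples. The features $z_i^p$, $i\le j$, now give $\lambda_j(K)\gtrapprox n^{2p/q}j^{-sp}$.

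**Gaussian kernel.** Suppose that $m\ge l\log^2n$ samples have $z_1$ within distance $2$ of a number $u$. Put $y=(u,0,\dots,0)$, and keep the features $\sqrt2\,z_ie^{-|z-y|^2}$ for $2\le i\le l+1$. On the subset in Lemma 3, the exponential is at least $e^{-A-4}$. This block of $K$ therefore has $l$ eigenvalues $\gtrsim ml^{-s}$. Taking $u=0$ and $l=j$ gives $\lambda_j(K)\gtrsim nj^{-s}$.

If $s>q+1$, put $U=n^{-\varepsilon}\min\{j,(n/j)^{1/q}\}$. Choose $M\asymp U/\log n$ unit intervals in $[U,2U]$, at mutual distance at least $\log n$. With probability tending to one, each contains the first coordinate of $m\gtrsim nU^{-q-1}$ samples.

For $l=\lceil j/M\rceil$, we have $m/l\gtrsim n^{q\varepsilon}/\log n$, so the preceding bound holds for all $M$ blocks. Entries between different blocks are at most $e^{-\log^2n}$. Hence
$$\lambda_j(K)\gtrapprox nU^{-q-1}(j/U)^{-s}=nj^{-s}U^{s-1-q}.$$
Let $\varepsilon\downarrow0$. ∎

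### B Proof of Proposition 1

Treat the blocks $[D,2D)$, for $D=1,2,4,\dots$, independently. For each block choose a prime $Q>2D$ with
$$Q\lesssim D^{(a+1)q},\qquad\Pr\big(|t|\ge D(2D)^a\big)\ge1/Q .$$
Let $f$ be a uniform random polynomial of degree less than $r$ over $\mathbb F_Q$, with values read in $\{0,\dots,Q-1\}$. With independent uniform $V_i\in[0,1]$, the variables $U_i=(f(i)+V_i)/Q$ are uniform and $r$-wise independent. Let $|t_i|$ be the upper $U_i$-quantile of $|t|$, and attach independent random signs.

With probability $Q^{-r}$ we have $f=0$, and then $|z_i|\ge D$ throughout the block. On this event, condition on everything except the signs in the block. The conditional operator has trace one and eigenvalues
$$2^{-D}\prod_{D\le i<2D}(1\pm e^{-4z_i^2})\le\tfrac32\,2^{-D}.$$
Its tail sum beyond $2^{D-1}$ is at least $1/4$. By concavity, $\tau_{2^{D-1}}(T)\ge Q^{-r}/4$. Monotonicity in $N$ finishes the proof. ∎

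### C Upper bounds in Theorems 2 and 3

Throughout, $\beta$ is the occupancy vector of Section 3.4. All bounds are uniform in $d$.

#### C.1 Theorem 2

**Part (a), $q\ge2p$.** Hölder's inequality gives $\pi_\beta\lesssim\prod_ii^{-s\beta_i}$. The number of $p$-tuples of positive integers with product at most $M$ has order $M\log^{p-1}M$. Keep the labels with $\prod_i i^{\beta_i}\le M$. By dyadic summation, the discarded mass is $O(M^{1-s}\log^{p-1}M)$. Lemma 1 gives $\mu_j\lesssim M^{-s}$ at $j\asymp M\log^{p-1}M$, as claimed.

**Part (a), $q<2p$.** Put $b=(s-1)q/(2p)$ and $Z_l=\sum_{2^l\le i<2^{l+1}}z_i^2$. Then $Z_l\le1$ and $\|Z_l\|_{L^{q/2}}\lesssim2^{-(s-1)l}$.

Group the labels of degree $p$ by the dyadic blocks $l_1\ge\dots\ge l_p$ containing their balls. Put $L=\sum_i l_i$ and $\Delta=l_1-l_p$. A group has at most $2^L$ labels. For any $y\in[0,1]^p$ with $\sum_i y_i=q/2$, its mass is at most
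$$p!\,\mathbb E\prod_iZ_{l_i}^{y_i}\lesssim2^{-(s-1)\sum_iy_il_i},$$
by Hölder's inequality. Start from $y_i=q/(2p)<1$, then slightly increase $y_1$ and decrease $y_p$ by the same amount. The mass is then $\lesssim2^{-b(L+2\delta\Delta)}$ for some fixed $\delta>0$.

At most $(1+\Delta)^p$ groups share a given pair $(L,\Delta)$. Keep those with $L+\delta\Delta\le\log_2N$. The number of kept labels and the discarded mass are bounded, respectively, by
$$CN\sum_{\Delta\ge0}(1+\Delta)^p2^{-\delta\Delta}\lesssim N,\qquad CN^{-b}\sum_{\Delta\ge0}(1+\Delta)^p2^{-b\delta\Delta}\lesssim N^{-b}.$$
Each lower degree has a strictly better exponent, by this argument or the previous one. Hence $\mu_j\lesssim j^{-1-b}$.

**Part (b).** The upper bound is $\mu_j\le1/j$.

**Part (c).** Fix $0<b<s-1$. The variable $Y=\sum_ii^bz_i^2\ge1$ satisfies $\mathbb EY^{q/2}\le C$. Put $H(\beta)=\prod_ii^{\beta_i}$ and $b_p=b\min\{1,q/(2p)\}$. By Jensen's inequality, uniformly in $p\ge1$,
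$$\mathbb E[H^{b_p}\mid P=p]=\mathbb E\Big(\sum_ii^{b_p}z_i^2\Big)^p\le\mathbb EY^{pb_p/b}\le C .$$

Keep the labels with $|\beta|\le\log M$ and $H\le M$. Their number is at most
$$(1+\log M)M^{1+\varepsilon}\prod_{i\ge2}(1-i^{-1-\varepsilon})^{-1}\le C_\varepsilon M^{1+2\varepsilon}.$$
The discarded mass is at most $\Pr(P>\log M)+C\sum_{1\le p\le\log M}c_pM^{-b_p}$.

Here $c_p=e^{-2}2^p/p!$, so the first term is $O(1/M)$. For the sum, use
$$\min_{p\in\mathbb N}\{p\log p+O(p)+A/p\}\sim\sqrt{2A\log A}\qquad(A\to\infty),\tag{3}$$
where the minimizer has $p\sim\sqrt{2A/\log A}$. Take $A=\frac{bq}2\log M$, and then let $b\uparrow s-1$ and $\varepsilon\downarrow0$. ∎

#### C.2 Theorem 3

**Lemma 4.** Fix a law in $\mathcal T_\alpha$ and $0<b<s-1$. For integers $J,m\ge1$, the variable $Y_J=\sum_{i>J}(i/J)^bz_i^2$ satisfies
$$\|Y_J\|_{L^m}\le CJ^{-s}m^{2/\alpha}(1+J/m).$$

*Proof.* Let $\tilde t$ consist of $D$ coordinates of $t$, and let $G\sim N(0,I_D)$ be independent of it. Then
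$$\mathbb E|\tilde t|^{2m}\,\mathbb EG_1^{2m}=\mathbb E\langle G,\tilde t\rangle^{2m}\le(Cm^{2/\alpha})^m\,\mathbb E|G|^{2m}.$$
We have $\mathbb EG_1^{2m}\ge(m/e)^m$ and $\mathbb E|G|^{2m}\le(D+2m)^m$. Hence $\||\tilde t|^2\|_{L^m}\le Cm^{2/\alpha}(1+D/m)$. Sum over the blocks $(2^lJ,2^{l+1}J]$. The series converges because $b<s-1$. ∎

Put $\nu=(2/\alpha-1)/(s-1)$, so that $\nu-1=(2/\alpha-s)/(s-1)$.

**The case $g<1$.** Fix $u>1/(s-1)$ with $u(1-g)>(\nu-1)_+$. Put $\theta=u/(1+u)$, and choose $b<s-1$ with $bu>1$.

For each degree $p\ge1$, take $J=\lceil p^{\max\{1,\nu\}}\rceil$ and $\Lambda_i=\max\{1,i/J\}^b$. Lemma 4 gives $\|Y_J\|_{L^p}\le C$, so
$$\sum_{|\beta|=p}\pi_\beta\Lambda^\beta=c_p\,\mathbb E\Big(\sum_i\Lambda_iz_i^2\Big)^p\le c_pC^p .$$
Since $\sum_i\Lambda_i^{-u}\lesssim J$, the choice $y=p/(2J)\le1/2$ gives
$$\sum_{|\beta|=p}\Lambda^{-u\beta}\le y^{-p}\prod_i(1-y\Lambda_i^{-u})^{-1}\le(CJ/p)^p .$$
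By Hölder's inequality,
$$\sum_{|\beta|=p}\pi_\beta^\theta\le C^pc_p^\theta\,p^{(1-\theta)(\nu-1)_+p}.$$

For every $g'>g$ we have $c_p\le h^{(p)}(1)/p!\le C^pp^{-(1-g')p}$. By the choice of $u$, the sum over $p$ converges. Lemma 1(ii) gives $\tau_N(T)\lesssim N^{-1/u}$. Therefore
$$\xi\ge1+\min\{s-1,\ (1-g)/(\nu-1)_+\},$$
which is the claimed value.

**The case $g\ge1$ and $g+2/\alpha<s+1$.** Choose $g'>g$ and $0<\delta<1$ with $g'+2/\alpha-s(1-\delta)<1$. Fix $0<b<s-1$. For large $N$, put $m=\lceil s\log N\rceil$ and $J=\lceil m^{1-\delta}\rceil$.

Markov's inequality gives
$$\Pr(P>m^{g'})\le\frac{h^{(m)}(1)}{(m^{g'}-m)^m}\le e^{-m},\qquad\Pr(Y_J>e\|Y_J\|_{L^m})\le e^{-m}.$$
Outside these two events, Lemma 4 gives $PY_J=o(m)$. There, $H(\beta)=\prod_{i>J}(2i/J)^{\beta_i}$ satisfies
$$\mathbb E[H^b\mid z,P]\le(1+2^bY_J)^P\le N^{o(1)}.$$

Keep the labels with $|\beta|\le m^{g'}$ and $H\le N$. The discarded mass is at most $2N^{-s}+N^{-b+o(1)}$. The number of kept labels is at most
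$$(1+m^{g'})^JN^{1+\varepsilon}\prod_{i>J}\big(1-(2i/J)^{-1-\varepsilon}\big)^{-1}=N^{1+\varepsilon}e^{O(J\log m)}=N^{1+\varepsilon+o(1)}.$$
Letting $b\uparrow s-1$ and $\varepsilon\downarrow0$ gives $\xi\ge s$. ∎

### D Lower bounds in Theorems 2 and 3

#### D.1 Mixtures of cubes

Let $\epsilon_i$ be independent signs, and let $z_i=r_i\epsilon_i$ with fixed $r_i$ satisfying $\sum_i r_i^2=1$. Expanding $h(\sum_ir_i^2\epsilon_i\epsilon_i')$ shows that the Walsh function $\prod_{i\in S}\epsilon_i$ is an eigenfunction. Its eigenvalue is the probability that $S$ is the set of boxes with odd occupancy.

We use two kinds of such laws:

- The *base law* has $r_i\propto i^{-a}$.
- The *cube of size $D\ge2$ and mass $w_D\le1/2$* has $r_1^2=1-w_D$ and $r_i^2=w_D/D$ for $D\le i<2D$. All other $r_i$ vanish.

Mix the cubes with weights $\gamma_D$ of total at most $1/2$, and give the remaining weight to the base law. For finite $d$, omit the cubes that do not fit.

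The mixture lies on the sphere and is centered. Its covariance is diagonal, with $\mathbb Et_i^2\gtrsim1$. On cube $D$, the form $\langle v,t\rangle$ is a Rademacher sum with variance at most
$$v_1^2+2^sw_DD^{s-1}\sum_{D\le i<2D}v_i^2 .\tag{4}$$
On the base law, its variance is at most $|v|^2$.

The operator $T$ of the mixture dominates each weighted component. This yields three bounds.

First, on the base law, choose $p\ge1$ with $c_p>0$. Placing one ball in box $i$ and the rest in box $1$ gives
$$\mu_j\gtrsim j^{-s}\qquad(j\le d).\tag{5}$$

Second, placing $p$ balls in distinct boxes of $[D,2D)$ gives
$$\mu_j\ge\gamma_Dc_p\,p!\,(w_D/D)^p\qquad\text{for }j\le\tbinom Dp.\tag{6}$$

Third, we have
$$\mu_{2^D}\ge\tfrac14\gamma_D2^{-D}\Pr(P\ge p)\qquad\text{if }pw_D\ge D\log(2D).\tag{7}$$
To see this, throw $p'\ge p$ balls. The parity pattern $S\subset[D,2D)$ has probability
$$2^{-D}\sum_{S'\subset[D,2D)}(-1)^{|S\cap S'|}(1-2w_D|S'|/D)^{p'}.$$
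The terms with $S'\ne\emptyset$ have total modulus at most $(1+e^{-2pw_D/D})^D-1\le1/2$. So each pattern has probability at least $2^{-D-1}\Pr(P\ge p)$ overall. One of the two parities of box $1$ carries at least half of it, which proves (7).

#### D.2 The law $\rho_q$

Use $D=2,4,8,\dots$, with $w_D=1/2$ and $\gamma_D=cD^{-(s-1)q/2}$. These blocks are disjoint, so (4) and Khintchine's inequality give
$$\mathbb E|\langle v,t\rangle|^q\lesssim|v|^q+\sum_D\Big(\sum_{D\le i<2D}v_i^2\Big)^{q/2}\lesssim|v|^q .$$
Thus $\rho_q\in\mathcal M_q$.

Given $p\ge2$, let $D$ be the power of two in $[pj^{1/p},2pj^{1/p})$. Then $\binom Dp\ge(D/p)^p\ge j$. Provided that $2D\le d$, (6) gives
$$\mu_j\ge C^{-p}c_p\,j^{-1-(s-1)q/(2p)}.$$

This proves (a) for $q<2p$. It proves (b) because $c_p>0$ for arbitrarily large $p$. It proves (c) on choosing $p$ as in (3). In each case $D=o(j)$, so the cube fits when $d\ge j$.

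For $q\ge2p$, use the base law. Each $p$-element set $S$ has eigenvalue $\gtrsim\prod_{i\in S}i^{-s}$. There are $\asymp M\log^{p-1}M$ such sets with product at most $M$. This gives the remaining bound. ∎

#### D.3 The law $\rho^\alpha$

Use every $D\ge2$, with
$$m_D=\min\{D^{1/\nu},D/\log D\},\qquad w_D=\tfrac12D^{1-s}m_D^{2/\alpha-1},\qquad\gamma_D=ce^{-m_D}.$$
Here $D^{1/\nu}=\infty$ if $\nu=0$. The definition of $\nu$ ensures that $w_D\le1/2$.

For $|v|=1$, the variance (4) is at most $Cm_D^{2/\alpha-1}$. Since $\sum_De^{-m_D/2}<\infty$, Khintchine's inequality gives
$$\mathbb E|\langle v,t\rangle|^q\le(Cq)^{q/2}\Big(1+\sup_{x\ge1}e^{-x/2}x^{q(1/\alpha-1/2)}\Big)\le(Cq^{1/\alpha})^q .$$
So $\rho^\alpha\in\mathcal T_\alpha$. By (5), $\xi\le s$, which settles the first case of Theorem 3. In the other cases $g>-\infty$.

**Suppose $\nu>1$.** Fix $b>(1-g)_+$. Then $c_p\ge p^{-bp}$ for infinitely many $p$. Otherwise, for large $m$,
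$$h^{(m)}(1)\le m!\sum_{p\ge m}2^pp^{-bp}\le C^mm^{(1-b)m},$$
which contradicts $g>1-b$.

For such $p$, take $D=\lceil p^\nu\rceil$ and $j=\lfloor(D/p)^p\rfloor$. For large $p$ we have $w_D=1/2$ and $\gamma_D=e^{-O(p)}$. By (6),
$$j\mu_j\ge e^{-O(p)}p^{-bp},\qquad\log j\sim(\nu-1)p\log p .$$
Hence $\xi\le1+(1-g)_+/(\nu-1)$, as required.

For the Gaussian kernel every large $p$ is admissible, and successive values of $\log j$ have ratio tending to one. Together with (5) and Appendix C.2, this gives $\mu_j=j^{-\xi^*+o(1)}$ along all $j$.

**Suppose $\nu\le1$ and $g+2/\alpha>s+1$.** Then $g>1$. Choose $1<g'<g$ with $g'+2/\alpha>s+1$. We have $\Pr(P\ge p)\ge\exp(-p^{1/g'})$ for infinitely many $p$. Otherwise $h^{(m)}(1)\le\mathbb EP^m\le(Cm)^{g'm}$, which contradicts $g'<g$.

For large such $p$, take the least $D$ with $m_D=D/\log D\ge p^{1/g'}$. Then
$$pw_D/D=D^{g'+2/\alpha-s-1+o(1)}\ge\log(2D).$$
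By (7), $\mu_{2^D}\gtrsim e^{-2m_D}2^{-D}=2^{-D-o(D)}$. Hence $\xi=1$. ∎

### E Proof of Proposition 2

Once the spectrum is known, the argument is standard (cf. [CD07]). Let $\hat T$ be the empirical version of $T$. Its nonzero eigenvalues are those of $K/n$.

When $k(z,z)\le1$ and $n\lambda/\log n\to\infty$, the operator Bernstein inequality [RR17, Proposition 6] gives, with probability tending to one,
$$\tfrac12(T+\lambda)\preceq\hat T+\lambda\preceq\tfrac32(T+\lambda).\tag{8}$$

In all four cases, $\mu_j\le C_\varepsilon j^{-\xi+\varepsilon}$ uniformly in $d$, by (2) and Appendix C. Also $\mu_j\ge j^{-\xi-o(1)}$ at $j=\lceil n^\chi\rceil$ for every $0<\chi<1/\xi$. In cases 2–4 this is Appendix D. In case 1 it follows from Theorem 1 and (8), applied with $\lambda=n^{-\vartheta'}$ and $\chi\xi<\vartheta'<1$.

**Variance.** We have $\mathtt V=\frac{\sigma^2}n\operatorname{tr}[T\hat T(\hat T+\lambda)^{-2}]$. Let $e$ be a unit eigenvector of $\hat T$ with eigenvalue $\hat\mu\ge\lambda$. By (8), $\langle e,Te\rangle\ge\hat\mu/3$, so $e$ contributes at least $1/12$ to the trace. Moreover, $\mu_j\ge3\lambda$ implies $\hat\mu_j\ge\lambda$. For the upper bound, use $\hat T(\hat T+\lambda)^{-2}\preceq2(T+\lambda)^{-1}$. Thus
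$$\frac{\sigma^2}{12n}\,\#\{j:\mu_j\ge3\lambda\}\le\mathtt V\le\frac{2\sigma^2}n\sum_j\frac{\mu_j}{\mu_j+\lambda}.$$
Both sides are $n^{-1+\vartheta/\xi+o(1)}$. When $\xi=1$, the upper estimate uses $\operatorname{tr}T=1$.

**Bias.** For $\|f\|_{\mathcal H}\le1$, (8) bounds the squared bias by
$$\|T^{1/2}\lambda(\hat T+\lambda)^{-1}f\|^2\le2\lambda^2\langle f,(\hat T+\lambda)^{-1}f\rangle\le2\lambda .$$
Taking $\vartheta=\xi/(\xi+1)$ balances bias and variance.

**Minimax bound.** Let $\psi_j$ be orthonormal eigenfunctions of the integral operator. Choose $N\ge n^{1/(1+\xi)-o(1)}$ with $N\sigma^2\le n\mu_N$. The functions $\sigma n^{-1/2}\sum_{j\le N}\pm\psi_j$ lie in the unit ball of $\mathcal H$. Two of them that differ in one sign give sample laws at Kullback–Leibler divergence $2$. By Assouad's lemma [Tsy09, Theorem 2.12], every estimator misidentifies a constant fraction of the signs in expectation for one of these functions. Its risk is therefore $\gtrsim N\sigma^2/n$. ∎
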